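# Testing Correct Model Specification at the Optimal Rate under Polynomial Mixing Using Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wald extreme learning machine (WELM) statistic of Cho and White has a chi-squared null limit for mixing data, but it is guaranteed to detect misspecification only when one particular moment is nonzero. We add a screening step that preserves the chi-squared limit and gives consistency against every fixed alternative. Suppose that the mixing coefficients decay like $\tau^{-b}$ and the error tails like $u^{-q}$, and let $\gamma=1/b+2/q$. Our theory covers all $\gamma<1$, whereas Cho and White's conditions imply $\gamma<1/2$. We also determine the adaptive minimax detection rate, including its logarithmic factors, and show that the screened test attains it. The independent-data rate breaks down at $\gamma=1/2$ for Sobolev alternatives, and at $\gamma=1/2+k/(4s)$ for sufficiently smooth Hölder alternatives of order $s$ in $k$ variables. The errors need not be martingale differences.

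**Key Words** Specification testing; Absolute regularity; Minimax rates; Extreme learning machines.

# 1 Introduction

A researcher who fits a linear model or a small neural network to a time series needs to know whether it captures the conditional mean. Cho and White [6] address this question with the WELM test. It averages randomly weighted hidden units, as in an extreme learning machine (ELM), and checks whether the average is correlated with the residuals. Their main result, Theorem 3, gives a $\chi^2_1$ null limit for absolutely regular data, even when the errors are serially correlated.

That theorem has three limitations. It guarantees power against only part of the alternative. It requires fast mixing and more than four moments. And it does not say how small a specification error can be detected. Rate-optimal tests exist for independent or martingale difference errors, but to our knowledge the optimal rate under the serial dependence that Cho and White allow has not been determined.

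We address all three points with one statistic. Our results are governed by the index $\gamma=1/b+2/q$, where $b$ is the mixing exponent and $q$ is the tail exponent. For every $\gamma<1$, the statistic is asymptotically $\chi^2_1$ under the null and diverges under every fixed alternative. Without knowledge of the smoothness $s>k/2$, it detects Sobolev alternatives whose $L^2$ distance from the model is of larger order than

$$
\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\frac{2s}{4s+k}},\qquad
\Big(\frac{\sqrt{\log n\,\log\log n}}{n}\Big)^{\frac{2s}{4s+k}},\qquad
\Big(\frac{\log\log n}{n}\Big)^{\frac{s}{2s+\gamma k}}
$$

for $\gamma<1/2$, $\gamma=1/2$, and $\gamma>1/2$, respectively. No test improves on these rates over a range of $s$. The first is the familiar rate for independent data, which is therefore attainable under Cho and White's mixing and moment conditions. The other two show that it fails once $\gamma$ reaches $1/2$. We give a parallel result for Hölder alternatives, and we show that no uniformly valid test has root-$n$ power when $\gamma>1$.

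Section 2 states the assumptions and reviews earlier work. Section 3 motivates and defines the test, and Section 4 states the results. Section 5 examines two examples, and Section 6 concludes. Proofs are in the Appendix.

# 2 The Data Generating Process (DGP) and the Model

Let $\{\Phi(\cdot,\theta):\theta\in\Theta\}$ be the model. Write $U_t(\theta):=Y_t-\Phi(X_t,\theta)$ and $g_\theta(x):=E[U_t(\theta)\mid X_t=x]$. The hypotheses are

$$
\mathcal H_0:\ g_{\theta_*}(X_t)=0\text{ a.s. for some }\theta_*\in\Theta,
\qquad
\mathcal H_1:\ \mathbb P[g_\theta(X_t)=0]<1\text{ for all }\theta\in\Theta .
$$

**Assumption A1 (DGP):** The process $Z_t=(Y_t,X_t)\in\mathbb R\times[0,1]^k$ is strictly stationary. For constants $K\ge1$, $b>0$, and $q>2$, its $\beta$-mixing coefficients satisfy $\beta_\tau\le K\tau^{-b}$ for $\tau\ge1$, and $\mathbb P[|U_t(\theta)|>u]\le Ku^{-q}$ for all $u>0$ and $\theta\in\Theta$.

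Unbounded regressors can be brought into the cube by a one-to-one transformation, which leaves the hypotheses unchanged. We set

$$\gamma:=1/b+2/q .$$

Cho and White assume that $\sum\tau^{2\rho/(\rho-1)}\beta_\tau<\infty$ and $E|U_t(\theta_*)|^{4\rho}<\infty$ for some $\rho>1$. Since $\beta_\tau$ is monotone, these conditions give $b=(3\rho-1)/(\rho-1)$ and $q=4\rho$, so that $\gamma<1/2$.

**Assumption A2 (Model):** The set $\Theta\subset\mathbb R^d$ is compact and convex. The function $\Phi$ is measurable in $x$ and twice continuously differentiable in $\theta$. The gradient and Hessian of $\Phi(X_t,\cdot)$ are bounded in norm by $W_t=W(X_t)$, where $E[W_t^2]<\infty$.

**Assumption A3 (Hidden Units):** The activation $\Psi:\mathbb R\to\mathbb R$ is analytic and is not a polynomial. The weights $\delta_1,\delta_2,\ldots$ are IID and independent of the data. Their law $\mathbb Q$ on $\mathbb R^{k+1}$ has a density and compact support.

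Let $\Psi_\delta(x):=\Psi((1,x')\delta)$, and scale $\Psi$ so that $|\Psi_\delta|\le1$ on the cube for $\delta$ in the support of $\mathbb Q$. Put $\bar\Psi:=\int\Psi_\delta\,d\mathbb Q(\delta)$ and $\psi_t:=\bar\Psi(X_t)-E\bar\Psi(X_t)$. Under $\mathcal H_0$, write $U_t:=U_t(\theta_*)$ and $\nabla\Phi_t:=\nabla_\theta\Phi(X_t,\theta_*)$.

Let $\hat\theta_n$ be a $\Theta$-valued estimator based on the first $n$ observations, such as nonlinear least squares. We restrict it only under the null.

**Assumption A4 (Estimator and Covariance):** Under $\mathcal H_0$:

(i) $\mathbf D_*:=E[\nabla\Phi_t\nabla\Phi_t']$ is nonsingular, and $\sqrt n(\hat\theta_n-\theta_*)=\mathbf D_*^{-1}n^{-1/2}\sum U_t\nabla\Phi_t+o_{\mathbb P}(1)$;

(ii) $\mathbb P[|U_t|W_t>u]=O(u^{-q})$; and

(iii) the long-run variance $H_*$ of $\Gamma_t:=U_t(\psi_t-\nabla\Phi_t'\mathbf P_*)$ is positive, where $\mathbf P_*:=\mathbf D_*^{-1}E[\psi_t\nabla\Phi_t]$.

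Three lines of earlier work are closest to ours.

First, several consistent tests have pivotal null limits. Bierens [3] and Jiang and Tsyawo [17] obtain chi-squared limits for independent data. Huo and Cho [14] apply the WELM test sequentially to polynomial models. These papers do not study minimax rates.

Second, Spokoiny [22], Horowitz and Spokoiny [12], and Guerre and Lavergne [11] construct adaptive rate-optimal tests under independent noise. Guay and Guerre [10] treat dynamic regressions with martingale difference errors. Recent work on independent samples includes Sang, Lin, and Zhu [21], who use spectral regularization, and Ai, Chen, and Wu [1], who use random-feature sieves. When the errors are serially correlated, Li and Liao [20] give series-based specification tests, but no minimax theory for testing.

Third, Deb and Mukherjee [7] show that polynomial mixing creates phase transitions in nonparametric estimation. Laurent, Loubes, and Marteau [19] derive testing rates for independent Gaussian coordinates with known, unequal variances. Our problem turns out to resemble theirs, with coordinates that are dependent and heavy-tailed and whose variances are unknown.

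# 3 A Heuristic Introduction to the Screened WELM Test

Divide the cube into $J$ equal cells and sum the residuals in each. A mixing process can linger in a few cells, and large errors can concentrate there. Lemma 1 implies that the $j$th noisiest cell has its variance inflated by a factor of order at most $(J/j)^\gamma$. A quadratic statistic then has noise of order $\{\sum_j(J/j)^{2\gamma}\}^{1/2}$. This is $\sqrt J$, $\sqrt{J\log J}$, or $J^\gamma$ according as $\gamma$ is below, at, or above $1/2$, which explains the three rates.

A Hölder alternative cannot concentrate as sharply as a Sobolev alternative. Against such alternatives it pays to discard the noisiest cells.

The distribution of the quadratic statistic is hard to approximate under A1, so we only bound its tail. We train an ELM on one part of the sample, check it on another, and override the WELM test when the evidence is strong.

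The override is the power enhancement device of Fan, Liao, and Yao [9], with antecedents in [3, 11]. Studentizing a cross-sample product follows Kim and Ramdas [18]. Our hidden units act on local receptive fields, in the spirit of Huang, Bai, Kasun, and Vong [13].

Define

$$
L_n:=\log\log n,\quad \ell:=\lceil n^{1/(b+1)}\log n\rceil,\quad A:=n^{b/(q(b+1))},\quad R:=\ell A .
$$

The test is computed as follows, with the convention $0/0=0$.

- **Step 1 (WELM).** Let $\hat U_t:=U_t(\hat\theta_n)$ and $\bar\Psi_m:=m^{-1}\sum_{i\le m}\Psi_{\delta_i}$. Let $\hat\psi_t$ be $\bar\Psi_m(X_t)$ minus its sample mean. Let $\hat\Gamma_t$ be $\hat U_t$ times the residual from regressing $\hat\psi_t$ on $\nabla_\theta\Phi(X_t,\hat\theta_n)$. Compute
$$
\mathcal W_{n,m}:=\Big(\sum_{t=1}^n\hat U_t\hat\psi_t\Big)^2\Big/\sum_{i=1}^{\lfloor n/\ell\rfloor}\Big(\sum_{t=(i-1)\ell+1}^{i\ell}\hat\Gamma_t\Big)^2 .
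$$
For least squares with an intercept, this is the WELM statistic with a block estimator of the long-run variance.

- **Step 2 (Blocks).** Let $n_0:=\lfloor n/3\rfloor$, $\tilde\theta:=\hat\theta_{n_0}$, and $N:=\lfloor n/(9\ell)\rfloor$. Form the blocks $I_i:=\{n_0+(2i-1)\ell+1,\ldots,n_0+2i\ell\}$ for $i\le3N$. Divide their indices into three fixed groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of size $N$. Let $e_t$ be $U_t(\tilde\theta)$ clipped to $[-A,A]$, and put $B_i(f):=\sum_{t\in I_i}e_tf(X_t)$.

- **Step 3 (Local units).** For a level $\nu\ge0$, partition the cube into $J=2^{\nu k}$ equal cubes $\mathcal C_j$ with lower corners $x_j$. For a weight $\delta$, put $\phi_j(x):=1\{x\in\mathcal C_j\}\Psi_\delta(2^\nu(x-x_j))$.

- **Step 4 (Training).** For a threshold $T$, define gates $w_j$ and output weights $v_j$ by
$$
w_j:=1\Big\{\Big|\sum_{i\in\mathcal G_1}B_i(\phi_j)\Big|\le T,\ \sum_{i\in\mathcal G_1}B_i(\phi_j)^2\le T^2\Big\},\quad S_j:=\sum_{i\in\mathcal G_2}B_i(\phi_j),\quad v_j:=w_jS_j .
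$$

- **Step 5 (Checking).** With $f:=\sum_jv_j\phi_j$ and $\|f\|_{\mathcal G}^2:=\sum_{i\in\mathcal G_3}\sum_{t\in I_i}f(X_t)^2$, compute
$$
\mathcal T(\nu,\delta,T):=\frac{\sum_{i\in\mathcal G_3}B_i(f)}{\{\sum_{i\in\mathcal G_3}B_i(f)^2\}^{1/2}+\|f\|_{\mathcal G}+R\|v\|_\infty\log n}.
$$

- **Step 6 (Screening).** Let $\mathcal T_n$ be the maximum of $\mathcal T(\nu,\delta_i,T)$ over $2^{\nu k}\le n$, $i\le\lceil\log n\rceil$, and $T\in\{1,2,4,\ldots,2^{\lceil2\log_2n\rceil},\infty\}$. The screened WELM statistic is
$$
\mathcal W^{S}_{n,m}:=\mathcal W_{n,m}+n\,1\{\mathcal T_n>3\sqrt{L_n}\}.
$$

Apart from estimating $\theta$, the screen costs $O(n\log^3n)$ operations. Because $\mathcal W^S_{n,m}\ge\mathcal W_{n,m}$, the screened test keeps all the local power of $\mathcal W_{n,m}$.

# 4 Formal Asymptotics for the Screened WELM Test

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ applied to functions refer to Lebesgue measure on the cube. The first lemma limits how much long-run variance a small event can carry. Part (i) is Viennet's [24] inequality.

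**Lemma 1.** *Given A1 and $\gamma<1$, there is a measurable function $\Omega\ge1$ such that:*

*(i) $\operatorname{var}[\sum_{t\in I}h(Z_t)]\le|I|\,E[h(Z_t)^2\Omega(Z_t)]$ for every finite $I$ and square-integrable $h$.*

*(ii) If $V=V(Z_t)$ satisfies $\mathbb P[|V|>u]\le Ku^{-q}$ for all $u>0$, then $E[(1+V^2)\Omega(Z_t)1_D]\le C\,\mathbb P[D]^{1-\gamma}$ for every event $D$, where $C$ depends only on $(K,b,q)$.*

The next lemma shows that one random weight, shared by all cells, captures a fixed fraction of the signal with probability bounded away from zero. Part (i) is due to Stinchcombe and White [23]. Fix an integer $\bar s\ge1$. Let $\mathcal P_\nu$ be the space of functions that are polynomials of degree less than $\bar s$ on each cell of level $\nu$.

**Lemma 2.** *Given A3:*

*(i) If a finite signed measure $\mu$ on the cube satisfies $\int\Psi_\delta\,d\mu=0$ for $\mathbb Q$-almost every $\delta$, then $\mu=0$.*

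*(ii) There is $c_0>0$, depending only on $(k,K,\bar s,\Psi,\mathbb Q)$, with the following property. If $1/K\le p\le K$ and the $L^2$ distance from $g$ to $\mathcal P_\nu$ is at most $\|g\|_2/(4K^2)$, then*
$$
\mathbb Q\Big\{\delta:\ J\sum_j\Big(\int g\phi_jp\Big)^2\ge c_0\|g\|_2^2\Big\}\ge c_0 .
$$

**Lemma 3.** *Given A1–A4, $\gamma<1$, and $\mathcal H_0$, we have $\mathbb P[\mathcal T_n>3\sqrt{L_n}]\to0$.*

These lemmas yield the counterpart of Cho and White's Theorem 3.

**Theorem 1.** *Given A1–A4 and $\gamma<1$, let $m=m_n\to\infty$ at any rate.*

*(i) Under $\mathcal H_0$, $\mathcal W^S_{n,m}\Rightarrow\chi^2_1$.*

*(ii) Under $\mathcal H_1$, $\mathbb P[\mathcal W^S_{n,m}\ge n]\to1$.*

To obtain rates, we add a smoothness condition. It holds for linear models and for networks with smooth activations.

**Assumption A5 (Smoothness):** For each $\theta$, $\Phi(\cdot,\theta)$ is infinitely differentiable, and each derivative is bounded on $[0,1]^k\times\Theta$.

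We consider two scales of alternatives.

- In the *Sobolev case*, $\|g\|_{(s)}$ is the least $H^s(\mathbb R^k)$ norm of an extension of $g$, and $s^\dagger:=s$.
- In the *Hölder case*, $\|g\|_{(s)}$ is the Hölder norm of order $s$, and $s^\dagger:=s+k/2$.

Let $\mathcal A(s,\epsilon)$ be the set of DGPs that satisfy A1, under which $X_t$ has a density with values in $[1/K,K]$, and for which

$$
\inf_\theta\|g_\theta\|_{(s)}\le K\qquad\text{and}\qquad\inf_\theta\|g_\theta\|_2\ge\epsilon .
$$

The critical value of $\gamma$ is $s^\dagger/(2s)$. It equals $1/2$ in the Sobolev case and $1/2+k/(4s)$ in the Hölder case. Define

$$
\epsilon_n(s):=
\begin{cases}
(\sqrt{L_n}/n)^{2s/(4s+k)}, & \text{(a) if }\gamma<s^\dagger/(2s);\\[2pt]
(\sqrt{L_n\log n}/n)^{2s/(4s+k)}, & \text{(b) if }\gamma=1/2\text{ in the Sobolev case};\\[2pt]
(L_n/n)^{s^\dagger/(2s^\dagger+\gamma k)}, & \text{(c) if }\gamma>s^\dagger/(2s).
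\end{cases}
$$

Call $\mathcal S=[s_1,s_2]$ *admissible* if $s_1>k/2$. In the Hölder case with $\gamma\ge1/2$, we also require that $s_1\ge k(1+\gamma)/(2-2\gamma)$ and that $\gamma\ne s^\dagger/(2s)$ for all $s\in\mathcal S$.

**Theorem 2.** *Given A3, A5, and $\gamma<1$, let $\mathcal S$ be admissible.*

*(i) For every sequence $\varpi_n\to\infty$,*
$$
\inf_{s\in\mathcal S}\ \inf_{\mathbb P\in\mathcal A(s,\varpi_n\epsilon_n(s))}\mathbb P[\mathcal W^S_{n,m}\ge n]\to1 .
$$

*(ii) Suppose that $K$ is sufficiently large and $s_1<s_2$. There are a constant $c>0$ and a DGP $\mathbb P_0$ satisfying A1 and $\mathcal H_0$ with the following property. Every sequence of possibly randomized tests with $\limsup_n\mathbb P_0[\text{reject}]\le\alpha$ satisfies*
$$
\limsup_n\ \inf_{s\in\mathcal S}\ \inf_{\mathbb P\in\mathcal A(s,c\epsilon_n(s))}\mathbb P[\text{reject}]\le\alpha .
$$

*(iii) If $\mathcal S=\{s\}$, then (ii) holds with $c\epsilon_n(s)$ replaced by any $o(\epsilon^0_n(s))$. Here $\epsilon_n^0(s)$ is $\epsilon_n(s)$ with $L_n$ replaced by $1$.*

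The lower bound constrains competing tests at only one fixed null DGP. Part (iii) shows that the slower rates persist when $s$ is known.

Our last result explains why $\gamma<1$ is needed and why the test uses $(b,q)$. Let

$$\kappa:=\frac{b(q-1)}{q(b+1)},$$

so that $\kappa<1/2$ exactly when $\gamma>1$.

**Theorem 3.** *Given A5, let $b>0$ and $q>2$ be arbitrary, and let $K$ be sufficiently large. Suppose that a sequence of tests has asymptotic level $\alpha$ uniformly over the DGPs satisfying A1 and $\mathcal H_0$. Consider IID data with $X_t$ uniform and*
$$Y_t=\Phi(X_t,\theta_0)+g_n(X_t)+\varepsilon_t,$$
*where $\theta_0\in\Theta$ and $\varepsilon_t\sim N(0,1)$ is independent of $X_t$. If $|g_n|\le1$ and $\|g_n\|_1=o(n^{-\kappa})$, then the limit superior of the rejection probability is at most $\alpha$.*

Thus, when $\gamma>1$, uniform validity rules out root-$n$ power even for Gaussian IID data. Further, a narrow Sobolev bump with $\|g\|_2=\epsilon$ can have $\|g\|_1\asymp\epsilon^{1+k/(2s)}$. A test that is uniformly valid over a class with $\kappa<(2s+k)/(4s+k)$ therefore misses the independent-data rate even when the data are independent. Uniformly valid tests cannot adapt to all $(b,q)$.

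# 5 A Model Exercise

We first give an alternative that Cho and White's theorem does not cover. Their power study uses $Y_t=\pi_*\cos(Y_{t-1})+\varepsilon_t$, a linear autoregressive model, $\Psi=\exp$, and a symmetric law for the scalar weight. Replace the cosine by a sine. The stationary law is then symmetric and the specification error is odd, whereas their averaged hidden unit is even. The moment on which their power result relies is zero for every $\pi_*$. Theorem 1(ii) requires no such moment to be nonzero.

Our second example is the least favorable DGP. It is a variant of the slowly mixing chains of Doukhan, Massart, and Rio [8]. Fix $\theta_0\in\Theta$ and put

$$h(x):=\|x\|_\infty^{k/b},\qquad\sigma(x):=\|x\|_\infty^{-k/q}.$$

For $|g|\le1$, draw IID proposals $Z^\circ_t$ with $X_t^\circ$ uniform and

$$
Y_t^\circ=\Phi(X_t^\circ,\theta_0)+g(X_t^\circ)+\sigma(X_t^\circ)\varepsilon_t ,
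$$

where $\varepsilon_t$ is an independent standard normal variable. Independently, draw IID uniform variables $\upsilon_t$ on $[0,1]$. Set $Z_0:=Z_0^\circ$ and

$$
Z_t:=\begin{cases}Z_t^\circ,&\text{if }\upsilon_t\le\min\{h(X_{t-1}),h(X_t^\circ)\};\\ Z_{t-1},&\text{otherwise.}\end{cases}
$$

Call this DGP $\mathbb P_g$. The choice $g=0$ gives the $\mathbb P_0$ of Theorem 2. Near the origin, fresh observations are rare and noisy. The information about $g(x)$ is at most

$$\iota(x):=h(x)/\sigma(x)^2=\|x\|_\infty^{k\gamma},$$

which shows how $b$ and $q$ combine into $\gamma$.

# 6 Conclusion

The screened WELM test keeps chi-squared critical values, detects every fixed misspecification, and attains the adaptive minimax rate under polynomial mixing. Serial correlation and heavy tails leave that rate unchanged below an explicit threshold in $\gamma$, and they slow it by a power of $n$ above the threshold.

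We have not treated the boundary $\gamma=1$, smoothness $s\le k/2$, or the Hölder cases excluded by admissibility. The screen is deliberately conservative, and we have not studied its finite-sample behavior by simulation.

# A Proofs

Below, $C$ and $c$ denote positive constants that may change from line to line. In the uniform statements, they do not depend on $n$, $\theta$, $s\in\mathcal S$, or the DGP. "With high probability" means with probability tending to one. We begin with some preliminaries, for which we assume A1 and $\gamma<1$.

*Decoupling.* By the definition of $\beta_\tau$ and induction, the joint law of the first $n_0$ observations and the $3N$ blocks is within total variation distance $3N\beta_\ell\le K(\log n)^{-1-b}$ of the product of its marginals. We therefore treat these pieces as independent whenever we study $\mathcal T_n$.

*Clipping.* We have $E(|U_t(\theta)|-A)_+\le KA^{1-q}$ and $R^2\asymp n^{1-(1-\gamma)/(1+1/b)}\log^2n$. Since $1/b<\gamma$, it follows that for large $n$,

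$$
n\,E(|U_t(\theta)|-A)_+\le R,\qquad n^cR^2\le n^{2\gamma/(1+\gamma)} .\tag{1}
$$

*Exponential bounds.* Let $\xi_i$ be independent, with $|\xi_i|\le R$ and $V:=\sum E\xi_i^2$. For $x>0$,

$$
\mathbb P\Big[\sum(\xi_i-E\xi_i)>\sqrt{2Vx}+Rx\Big]\le e^{-x},\qquad
\mathbb P\Big[\sum\xi_i^2<V-R\sqrt{2Vx}\Big]\le e^{-x}.\tag{2}
$$

The first bound is Bernstein's inequality [4, Theorem 2.10]. The second follows from Chernoff's bound and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

*Short blocks.* If $\zeta_t\ge0$ is stationary and integrable, then

$$
\max_{I\subset\{1,\ldots,n\},\,|I|\le\ell}\ n^{-1}\sum_{t\in I}\zeta_t=o_{\mathbb P}(1).\tag{3}
$$

Indeed, for every $u$ the left side is at most $u\ell/n+n^{-1}\sum_t\zeta_t1\{\zeta_t>u\}$.

*Proof of Lemma 1:* (i) Let $P$ be the law of $Z_t$. Let $\mu_\tau$ be the total variation measure of the difference between the law of $(Z_t,Z_{t+\tau})$ and $P\otimes P$. Its mass is at most $2\beta_\tau$, and each of its marginals is at most $2P$. The sum of the two marginals is therefore $4\omega_\tau\,dP$, where $0\le\omega_\tau\le1$ and $E\omega_\tau\le\beta_\tau$. Hence

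$$
|\operatorname{cov}(h(Z_t),h(Z_{t+\tau}))|\le\tfrac12\int\{h(z)^2+h(z')^2\}\,d\mu_\tau=2E[h^2\omega_\tau].
$$

Take $\Omega:=1+4\sum_{\tau\ge1}\omega_\tau$.

(ii) If $0\le\omega\le1$ and $E\omega\le\pi\le1$, then

$$E[(1+V^2)\omega]\le\pi+\int_0^\infty\min(\pi,Ku^{-q/2})\,du\le C\pi^{1-2/q}.$$

Let $\pi:=\mathbb P[D]$, and apply this bound to $1_D$ and to each $\omega_\tau1_D$. The expectation in (ii) is at most

$$C\pi^{1-2/q}+C\sum_{\tau\ge1}\min(\pi,K\tau^{-b})^{1-2/q}.$$

Split the sum at $\tau=\pi^{-1/b}$. Since $b(1-2/q)>1$, the result is at most $C\pi^{1-\gamma}$. ∎

*Proof of Lemma 2:* (i) The map $\delta\mapsto\int\Psi_\delta\,d\mu$ is analytic on $\mathbb R^{k+1}$ and vanishes on a set of positive Lebesgue measure. It therefore vanishes identically. Differentiating in the slopes at $\delta=(u,0,\ldots,0)'$ gives $\Psi^{(|\mathbf i|)}(u)\int x^{\mathbf i}d\mu=0$ for every $u$ and every multi-index $\mathbf i$. As $\Psi$ is not a polynomial, all moments of $\mu$ vanish. Thus $\mu=0$.

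(ii) Let $\eta:=1/(4K^2)$. By (i), the operator $a\mapsto\int a(\delta)\Psi_\delta\,d\mathbb Q$ from $L^2(\mathbb Q)$ to $L^2([0,1]^k)$ has dense range. By approximating a basis, we obtain $C_0$ such that every polynomial $\Pi$ of degree less than $\bar s$ is within $\eta\|\Pi\|_2$ of the image of some $a$ with $\|a\|_{L^2(\mathbb Q)}\le C_0\|\Pi\|_2$.

Apply this, in rescaled coordinates, to each piece of the orthogonal projection of $g$ onto $\mathcal P_\nu$. We obtain $\tilde g=\sum_j\int a_j(\delta)\phi_j\,d\mathbb Q$ with

$$\|\tilde g-g\|_2\le2\eta\|g\|_2,\qquad J^{-1}\sum_j\|a_j\|^2_{L^2(\mathbb Q)}\le C_0^2\|g\|_2^2 .$$

Write $\mathcal E(\delta):=J\sum_j(\int g\phi_jp)^2$. The Cauchy–Schwarz inequality gives

$$
\frac{\|g\|_2^2}{2K}\le\int\tilde g\,g\,p\le C_0\|g\|_2\Big(\int\mathcal E\,d\mathbb Q\Big)^{1/2}.
$$

It also gives $\mathcal E(\delta)\le K^2\|g\|_2^2$. Thus $\mathcal E/\|g\|_2^2$ is bounded above and its mean is bounded away from zero, which proves the claim. ∎

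*Proof of Lemma 3:* Define $\bar B_i(f)$ as $B_i(f)$, but with $\theta_*$ in place of $\tilde\theta$. Fix a candidate $(\nu,\delta,T)$, and condition on everything outside $\mathcal G_3$. By homogeneity, we may assume that $\|v\|_\infty=1$.

The variables $\bar B_i(f)$, $i\in\mathcal G_3$, are IID and bounded by $R$. By $\mathcal H_0$ and (1), $|NE\bar B_i(f)|\le R$. Let $V:=NE\bar B_i(f)^2$, $\bar V:=\sum_{\mathcal G_3}\bar B_i(f)^2$, and $x:=4L_n$. By (2), with probability at least $1-2(\log n)^{-4}$ we have $\sqrt V\le\sqrt{\bar V}+R\sqrt{2x}$ and

$$
\sum_{\mathcal G_3}\bar B_i(f)\le\sqrt{2x\bar V}+3Rx+R\le\sqrt{8L_n}\,\big(\sqrt{\bar V}+R\log n\big).
$$

There are $O(\log^3n)$ candidates, so this holds for all of them with high probability.

Replacing $\theta_*$ by $\tilde\theta$ changes each clipped residual by at most $\Delta_t:=W_t\|\tilde\theta-\theta_*\|$. By A4 and Lemma 1, $\|\tilde\theta-\theta_*\|=O_{\mathbb P}(n^{-1/2})$. Hence $\sum_t\Delta_t^2=O_{\mathbb P}(1)$, and (3) gives $\max_i\sum_{t\in I_i}\Delta_t^2=o_{\mathbb P}(1)$. By Cauchy–Schwarz, simultaneously for all $f$,

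$$
\Big|\sum_{\mathcal G_3}\{B_i(f)-\bar B_i(f)\}\Big|\le O_{\mathbb P}(1)\|f\|_{\mathcal G},\qquad
\sqrt{\bar V}\le\Big\{\sum_{\mathcal G_3}B_i(f)^2\Big\}^{1/2}+o_{\mathbb P}(1)\|f\|_{\mathcal G}.
$$

Therefore $\mathcal T_n\le\sqrt{8L_n}+O_{\mathbb P}(1)$, and $\sqrt8<3$. ∎

We need three supplementary lemmas for the power results. In them we condition on $\tilde\theta=\theta$ and on $\delta$. The DGP, $\theta$, $\delta$, $\nu$, and $T$ may all vary with $n$, and we assume that $\mathbb P[X_t\in\mathcal C_j]\le K/J$ for all $j$. Define

$$
F_j:=E[U_t(\theta)\phi_j(X_t)],\qquad\mu_j:=ES_j,\qquad V_j:=NE[B_i(\phi_j)^2],
$$
$$
\lambda_j:=nE[(1+U_t(\theta)^2)\Omega(Z_t)1\{X_t\in\mathcal C_j\}].
$$

Label the cells so that $\lambda_1\ge\lambda_2\ge\cdots$. Applying Lemma 1(ii) to the union of the first $j$ cells gives the first bound below, and (1) gives the second:

$$
\lambda_j\le C\frac nJ\Big(\frac Jj\Big)^\gamma,\qquad\sum_j|\mu_j-N\ell F_j|\le R .\tag{4}
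$$

For nonrandom $f=\sum a_j\phi_j$, Lemma 1(i) shows that $N\operatorname{var}B_i(f)\le\sum\lambda_ja_j^2$. The same bound holds for $E\|f\|_{\mathcal G}^2$. In particular, $ES_j^2$ and $V_j$ are at most $\mu_j^2+\lambda_j$. Put

$$G:=\sum_jw_j\mu_j^2,\qquad\Sigma^2:=\sum_j\lambda_jw_jE[S_j^2].$$

**Lemma A1.** *Suppose that $G>0$ with high probability, $L_n\Sigma^2=o_{\mathbb P}(G^2)$, and $R\|v\|_\infty\log^2n=o_{\mathbb P}(G)$. Then $\mathcal T(\nu,\delta,T)>3\sqrt{L_n}$ with high probability.*

*Proof of Lemma A1:* Given the gates, $\sum v_j\mu_j$ has mean $G$ and variance at most $\sum\lambda_jw_j\mu_j^2\le\Sigma^2$. Also, $\sum\lambda_jv_j^2$ has mean $\Sigma^2$.

Given $v$, the numerator of $\mathcal T$ has mean $\sum v_j\mu_j$ and variance at most $\sum\lambda_jv_j^2$. The numerator is thus $G+O_{\mathbb P}(\Sigma)$.

Given $v$, each of the first two terms in the denominator has mean square at most $\sum\lambda_jv_j^2+(\sum v_j\mu_j)^2/N$. The denominator is therefore $O_{\mathbb P}(\Sigma+G/\sqrt N)+o_{\mathbb P}(G/\log n)$, which is $o_{\mathbb P}(G/\sqrt{L_n})$. ∎

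**Lemma A2.** *Let $\Xi_n(J):=J^\gamma\{L_n+(L_n\sum_{j\le J}j^{-2\gamma})^{1/2}\}$. Suppose that $J\le n^{1/(1+\gamma)}$ and $nJ\sum F_j^2/\Xi_n(J)\to\infty$. Then $\mathcal T(\nu,\delta,\infty)>3\sqrt{L_n}$ with high probability.*

*Proof of Lemma A2:* All gates equal one. By (1), $(n/J)\Xi_n(J)\ge nJ^{\gamma-1}\ge n^cR^2$. Since $N\ell\asymp n$, (4) shows that $G$ is of larger order than $(n/J)\Xi_n(J)$. Using (4) again,

$$L_n\Sigma^2\le L_n\lambda_1G+L_n\sum_j\lambda_j^2=o(G^2).$$

For large $n$, $\mu_j^2\le G$, $V_j\le2G$, and $R^2\le n^{-c}G$. Apply (2) with $x=2\log n$ to each $\pm S_j$. This gives $\|v\|_\infty\le C\sqrt G\log n$ with high probability, so Lemma A1 applies. ∎

**Lemma A3.** *Fix $\gamma'\in(1/2,1)$ with $\gamma'\ge\gamma$, and put*
$$
\Lambda(M):=\frac nJ\Big(\frac JM\Big)^{\gamma'},\qquad\varrho(M,a):=\frac{Ma^2}{\Lambda(M)(\sqrt{ML_n}+L_n)} .
$$
*Suppose that $J\le n^{(1-\gamma)/(1+\gamma)}$, that $M\ge1$ cells have $N\ell|F_j|\ge a$, and that $\varrho(M,a)\to\infty$. Then for some $T$ in the grid, $\mathcal T(\nu,\delta,T)>3\sqrt{L_n}$ with high probability.*

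*Proof of Lemma A3:* We first equalize the signals. By (1), $\Lambda(M)\ge n/J\ge n^cR^2$, so $Ma/R\to\infty$. By (4), at least $M/2$ cells have $|\mu_j|\ge a/2$. Hence, for some $i\ge0$, at least $2^{-i-2}M$ cells have $2^{i-1}a\le|\mu_j|<2^ia$.

Replace $M$ by the number of these cells, and $a$ by $2^ia$. Since $\varrho$ is increasing in $M$ and $\varrho/M^2$ is decreasing, this reduces $\varrho$ by a factor of at most 16. We may thus assume that $M$ cells have $a/2\le|\mu_j|\le a$.

Write $\Lambda:=\Lambda(M)$ and $z:=\min(\varrho,\log n)^{1/2}\to\infty$. Choose $T$ in the grid with $T^2\asymp z(a^2+\Lambda)$. This is possible because $a\le2nA$ and $\Lambda\le n$. For large $n$, $T\ge R$.

Next, we bound $G$ below. At least half of the $M$ cells have index $j>M/2$, and hence $\lambda_j\le C\Lambda$. For each such cell, Markov's inequality gives

$$\mathbb P[w_j=0]\le2(\mu_j^2+\lambda_j)/T^2\le C/z.$$

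With high probability, at least half of these gates are open. Then

$$G\ge Ma^2/16.\tag{5}$$

We now show that the gates control every cell. For $|y|\le1/2$,

$$e^{-y-2y^2}\le(1-y)(1-y^2/2)\le1-y-y^2/4 .$$

Apply this to $y_i:=\pm B_i(\phi_j)/(2T)$ for $i\in\mathcal G_1$, with the sign of $\mu_j$. When $w_j=1$, we have $\sum(y_i+2y_i^2)\le1$. Therefore

$$
\mathbb P[w_j=1]\le\exp\Big(1-\frac{|\mu_j|}{2T}-\frac{V_j}{16T^2}\Big).\tag{6}
$$

Since $ES_j^2\le\mu_j^2+V_j$, it follows that $E[w_j]E[S_j^2]\le CT^2$.

Split $\Sigma^2$ at $j=M/2$. By (4) and $1/2<\gamma'<1$, we have $\sum_{j\le M/2}\lambda_j\le CM\Lambda$ and $\sum_{j>M/2}\lambda_j^2\le CM\Lambda^2$. Consequently,

$$
\Sigma^2\le O_{\mathbb P}(T^2M\Lambda)+C\Lambda G+CM\Lambda^2 .
$$

Together with (5) and the definition of $\varrho$, this gives $L_n\Sigma^2/G^2=O_{\mathbb P}(z/\varrho)=o_{\mathbb P}(1)$.

Finally, (6) and $J=o(n)$ imply that, with high probability, every open cell has $|\mu_j|\le2T\log n$ and $V_j\le16T^2\log n$. By (2), $\|v\|_\infty\le CT\log n$ with high probability. On the event (5), $T^2\le CG\log n$ and $R^2\le n^{-c}G$. Lemma A1 applies. ∎

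*Proof of Theorem 1:* (i) By Lemma 3, it suffices to show that $\mathcal W_{n,m}\Rightarrow\chi_1^2$.

We use Ibragimov's [15] central limit theorem. It applies to a centered stationary sequence with a finite moment of order $q'>2$ and $\sum\beta_\tau^{1-2/q'}<\infty$. It states that the variance of the normalized sum converges, and that the sum is asymptotically normal if the limit is positive. Since $\gamma<1$, these conditions hold for $\Gamma_t$ with some $q'<q$. Thus $n^{-1/2}\sum\Gamma_t\Rightarrow N(0,H_*)$.

Let $r_m:=\bar\Psi_m-\bar\Psi$. The uniform law of large numbers gives $\sup|r_m|\to0$ almost surely. Hence $\hat\psi_t=\psi_t+r_m(X_t)+o_{\mathbb P}(1)$, where the last term does not depend on $t$. By Lemma 1, conditionally on the weights,

$$
E\Big(\sum_{t\in I}U_tr_m(X_t)\Big)^2\le C|I|\sup|r_m|^2 .\tag{7}
$$

Sums of $U_t$ and of $U_t\nabla\Phi_t$ over $I$ likewise have second moments at most $C|I|$. A Taylor expansion, A4(i), and the ergodic theorem now give $\sum\hat U_t\hat\psi_t=\sum\Gamma_t+o_{\mathbb P}(\sqrt n)$.

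The regression coefficient in Step 1 converges in probability to $\mathbf P_*$. Therefore

$$
\hat\Gamma_t-\Gamma_t=U_tr_m(X_t)+o_{\mathbb P}(1)U_t+o_{\mathbb P}(1)'U_t\nabla\Phi_t+\Delta_t,
$$

where now $|\Delta_t|\le O_{\mathbb P}(n^{-1/2})W_t(1+W_t+|U_t|)$, and the order terms do not depend on $t$.

For a sequence $(a_t)$, let $[a]^2$ be $n^{-1}$ times the sum of its squared block sums over the blocks of Step 1. Then $[\cdot]$ is a seminorm. The first three terms above have seminorm $o_{\mathbb P}(1)$ by (7) and the bounds following it. The last does too, by (3). It remains to show that $[\Gamma]^2\to H_*$ in probability.

The squared block sums of $\Gamma_t$, divided by $\ell$, are identically distributed. They converge in law to $H_*\chi^2_1$, and their means converge to $H_*$, so they are uniformly integrable. After truncation at a fixed level, the covariance between blocks $i\ne i'$ is at most $C\beta_{|i-i'|}$, which is summable. Their average therefore converges to $H_*$ in probability.

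(ii) Take $\nu=0$, so that $F_1=E[g_\theta(X_t)\Psi_\delta(X_t)]$. This is bounded in $(\theta,\delta)$ and continuous in $\theta$. By Lemma 2(i) and compactness, $\inf_\theta\int F_1^2\,d\mathbb Q>0$. Thus, for some $c>0$ and every $\theta$, $\mathbb Q[|F_1|\ge c]\ge c$.

The weights are independent of $\tilde\theta$. With high probability, one of the first $\lceil\log n\rceil$ therefore has $|F_1|\ge c$. Apply Lemma A2 with $J=1$. ∎

*Proof of Theorem 2:* Fix an integer $\bar s>s_2+k/2$. Uniformly over $s\in\mathcal S$,

$$
\operatorname{dist}(g,\mathcal P_\nu)\le C2^{-\nu s}\|g\|_{(s)} .\tag{8}
$$

In the Hölder case, (8) holds in the supremum norm by Taylor's theorem. In the Sobolev case, it holds in $L^2$. To see this, split an extension of $g$ at frequency $2^\nu$. The high-frequency part has $L^2$ norm at most $C2^{-\nu s}\|g\|_{(s)}$. The low-frequency part has $H^{\bar s}$ norm at most $C2^{\nu(\bar s-s)}\|g\|_{(s)}$. Apply to it the Bramble–Hilbert bound [5], $\operatorname{dist}(f,\mathcal P_\nu)\le C2^{-\nu\bar s}\|f\|_{H^{\bar s}}$.

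(i) It suffices to argue along arbitrary sequences of $s$, DGPs, and values $\theta$ of $\tilde\theta$. Write $g:=g_\theta$, $\epsilon_n:=\epsilon_n(s)$, $\epsilon:=\varpi_n\epsilon_n$, and $r:=k/s$. Then $\|g\|_2\ge\epsilon$, and A5 gives $\|g\|_{(s)}\le C$.

In each case we find a level $\nu$, and a set of weights of $\mathbb Q$-measure at least $c$, for which Lemma A2 or A3 applies. One of the $\lceil\log n\rceil$ draws falls in this set with high probability, which proves the claim.

*The Sobolev case, and the Hölder case with $\gamma<1/2$.* Take the least $\nu$ with $2^{-\nu s}\le\epsilon_n$, so that $J\asymp\epsilon_n^{-r}$. In regimes (a), (b), and (c), $\Xi_n(J)$ has order $\sqrt{JL_n}$, $\sqrt{JL_n\log n}$, and $J^\gamma L_n$, respectively. In each regime, $n\epsilon_n^2\asymp\Xi_n(J)$. Since $s_1>k/2$, we also have

$$J\le Cn^{k/(2s+k\max(\gamma,1/2))}\le n^{1/(1+\gamma)}.$$

By (8), $\operatorname{dist}(g,\mathcal P_\nu)=o(\|g\|_2)$. Lemma 2(ii) gives $J\sum F_j^2\ge c_0\epsilon^2$ on a set of weights of measure at least $c_0$. Lemma A2 applies there.

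*The Hölder case with $\gamma\ge1/2$.* For $z\in\{1,2,4,\ldots\}$, let $\pi(z)$ be the Lebesgue measure of $\{|g|>z\epsilon/2\}$. Since $\|g\|_2\ge\epsilon$, we have $\sum_zz^2\pi(z)\ge3/4$. Thus, for any positive weights $\omega(z)$ with sum at most $C$, some $z$ satisfies

$$\pi(z)\ge cz^{-2}\omega(z).$$

We specify $\omega$ below. Since $g$ is bounded, this $z$ satisfies $z\epsilon\le C$.

Take the least $\nu$ with $2^{-\nu s}\le z\epsilon_n$. Then $J\asymp(z\epsilon_n)^{-r}$, and admissibility gives $J\le n^{r/2}\le n^{(1-\gamma)/(1+\gamma)}$.

At least $\pi(z)J$ cells meet $\{|g|>z\epsilon/2\}$. On each, (8) shows that $g$ is uniformly within $o(z\epsilon)$ of a polynomial whose supremum norm is at least $z\epsilon/4$. Norms on polynomials of bounded degree are equivalent. Hence $g$, rescaled from that cell to the unit cube, has $L^2$ norm at least $cz\epsilon$.

Apply Lemma 2(ii) at level zero to the rescaled cell. It gives $\mathbb Q[J|F_j|\ge cz\epsilon]\ge c_0$. The expected fraction of these cells with $J|F_j|\ge cz\epsilon$ is thus at least $c_0$. So this fraction is at least $c_0/2$ on a set of weights of measure at least $c_0/2$.

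On that set, we may take $M\ge\max\{1,c\pi(z)J\}$ and $a=cnz\epsilon/J$ in Lemma A3. It remains to show that

$$
\varrho\asymp\frac{nz^2\epsilon^2(M/J)^{1+\gamma'}}{\sqrt{ML_n}+L_n}\to\infty .
$$

In regime (a), choose $\gamma'\in(\gamma,1/2+k/(4s_2))$ and $\omega(z)=z^{-\zeta}$. Take $\zeta>0$ so small that $\eta:=2+r/2-(2+\zeta)(1/2+\gamma')$ is positive and bounded away from zero on $\mathcal S$. Since $n\epsilon_n^2\asymp z^{r/2}\sqrt{JL_n}$,

$$
\varrho\ge\frac{c\varpi_n^2z^\eta}{1+\sqrt{L_n/M}} .
$$

If $z^\eta\ge\sqrt{L_n}$, this is at least $c\varpi_n^2$. Otherwise $z$ is at most a power of $L_n$. Then $M\ge c\pi(z)J\ge L_n$, and the same bound holds.

In regime (c), choose $\gamma'=\gamma$. Put $J_0:=\epsilon_n^{-k/s^\dagger}$, $y:=z/\sqrt{J_0}$, and $\omega(z):=\min(y,1/y)^\zeta$. Then $n\epsilon_n^2=L_nJ_0^\gamma$ and $J\asymp y^{-r}J_0$, so

$$
\varrho\ge c\varpi_n^2\,y^{2+r(1+\gamma)}M^{1/2+\gamma}.
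$$

If $y\ge1$, use $M\ge1$. If $y<1$, use $M\ge cy^{\zeta-2-r}$. The resulting exponent of $y$ is $1+r/2-2\gamma+\zeta(1/2+\gamma)$, which is negative for small $\zeta$. In both cases, $\varrho\ge c\varpi_n^2$. This proves (i).

(ii) We use the DGPs $\mathbb P_g$ of Section 5 and the mixture method of Ingster [16] and Spokoiny [22].

*First, $\mathbb P_g$ satisfies A1.* The acceptance rule is symmetric, so the chain is reversible and stationary. Since $\|X_t\|_\infty^k$ is uniform on $[0,1]$, we have $\mathbb P[\sigma(X_t^\circ)|\varepsilon_t|>u]\le E|\varepsilon_t|^qu^{-q}$. As $\Phi$ and $g$ are bounded, the tail condition follows.

For the mixing condition, start two copies of the chain at independent stationary points. Drive them with the same $(Z_t^\circ,\upsilon_t)$. Let $h_0$ be the smaller of the two initial values of $h$, and call the corresponding copy the slow one.

While the slow copy stays put, the other can move only to points where $h>h_0$. When the slow copy first moves, the other therefore moves too, and they coalesce. At each date, the slow copy moves with probability $E\min\{h_0,h(X_t^\circ)\}\ge h_0Eh$. By the Markov property and the coupling inequality,

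$$
\beta_\tau\le2\int_0^1\exp(-\tau u^{1/b}Eh)\,du\le C\tau^{-b}.
$$

*Second, we construct a prior for each $s$.* Let $\varphi$ be a nonzero smooth function supported in the open unit cube, with $|\varphi|\le1$, that is orthogonal to the polynomials of degree less than $\bar s$. Take the least $\nu$ with $2^{-\nu s}\le\epsilon_n(s)$ in regimes (a) and (b), and with $2^{-\nu s^\dagger}\le\epsilon_n(s)$ in regime (c). Let

$$
g(x):=\sum_j\xi_ja_j\varphi(2^\nu(x-x_j)),\qquad\iota_j:=\sup_{\mathcal C_j}\iota,\qquad\eta_j:=na_j^2\iota_j/J,
$$

where the $\xi_j$ are independent random signs. For a small $c_1\le1/2$, choose the amplitudes $a_j\ge0$ as follows.

- In regime (a), set $a_j^2=c_1\sqrt{JL_n}/n$ for every $j$.
- In regime (b), set $\eta_j=c_1\sqrt{L_n}\,\iota_j^{-1}(\sum_i\iota_i^{-2})^{-1/2}$. Here $\sum_i\iota_i^{-2}\asymp J\sum_{i\le2^\nu}i^{-1}\asymp J\log n$.
- In regime (c), set $\eta_j=c_1L_n$ for the cell at the origin, where $\iota_j=J^{-\gamma}$, and $\eta_j=0$ elsewhere.

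In each regime, $\|g\|_2^2=\|\varphi\|_2^2\sum a_j^2/J\asymp c_1\epsilon_n(s)^2$. Uniformly in $s$,

$$
\sum_j\eta_j^2\le L_n^2,\qquad\prod_j\cosh\eta_j\le\sqrt{\log n},\qquad\max_ja_j\to0,\qquad\sum_j\eta_ja_j^2\to0 .\tag{9}
$$

The second bound uses $\cosh x\le e^{x^2/2}$ in (a) and (b), and $\cosh x\le e^x$ in (c). The two limits follow in (a) from $J\le n^{2/3}$. In (b) and (c), they follow from $a_j^2\le J^{1+\gamma}\eta_j/n\le n^{-c}\eta_j$.

By scaling and interpolation, the Sobolev norm of $g$ is at most $C2^{\nu s}\|g\|_2$, and its Hölder norm is at most $C2^{\nu s}\max a_j$. Our choice of $\nu$ thus gives $\|g\|_{(s)}\le C\sqrt{c_1}\le K$.

Moreover, $g$ is orthogonal to $\mathcal P_\nu$. By A5, $\Phi(\cdot,\theta)-\Phi(\cdot,\theta_0)$ is within $C2^{-\nu\bar s}\le n^{-c}\epsilon_n(s)$ of $\mathcal P_\nu$ for every $\theta$. Hence $\mathbb P_g\in\mathcal A(s,c\epsilon_n(s))$ for large $n$.

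*Third, we reduce to independent data.* The sample is a fixed function of $Z_0$ and the IID triples

$$\big(X_t^\circ,\ \upsilon_t,\ Y_t^\circ1\{\upsilon_t\le h(X_t^\circ)\}\big),\qquad1\le t\le n .$$

Giving $Z_0$ its null law changes probabilities by at most $\sup|g|=o(1)$. Let $\mathcal L_g$ be the likelihood ratio of the triples relative to $g=0$. For two draws $g,g'$ from any of the priors,

$$
E_0[\mathcal L_g\mathcal L_{g'}]=\Big\{1+\int h\,(e^{gg'/\sigma^2}-1)\Big\}^n\le\exp\Big\{n\int\iota gg'+o(1)\Big\}.\tag{10}
$$

Here we used $e^y-1\le y+y^2$ for $|y|\le1$, $\sigma\ge1$, Cauchy–Schwarz, and $n\int\iota g^4\le\sum\eta_ja_j^2\to0$.

Let $\mathcal L_s$ be the prior average of $\mathcal L_g$. For independent draws from the same prior, $n\int\iota gg'=\sum\xi_j\xi_j'\tilde\eta_j$ with $0\le\tilde\eta_j\le\eta_j$. By (9) and (10), $E_0\mathcal L_s^2\le(1+o(1))\sqrt{\log n}$.

Now take $s$ and $s'$ whose cell counts satisfy $J'\ge J\log n$. Given $g$, we have $n\int\iota gg'=\sum_i\xi_i'M_i$, where $i$ ranges over the finer cells. If cell $i$ lies in the coarser cell $j(i)$, then $M_i^2\le(J/J')\eta_{j(i)}\eta_i'$. Each coarse cell contains $J'/J$ fine cells, so Cauchy–Schwarz and (9) give

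$$\sum_iM_i^2\le(J/J')^{1/2}L_n^2\to0 .$$

Averaging (10) over the signs yields $E_0[\mathcal L_s\mathcal L_{s'}]\le1+o(1)$.

*Finally, we mix over $s$.* As $s$ ranges over $\mathcal S$, $\nu$ takes at least $c\log n$ consecutive values. We can therefore choose $H:=\lfloor(\log n)^{3/4}\rfloor$ values of $s$ whose cell counts differ pairwise by factors of at least $\log n$. The average $\bar{\mathcal L}$ of the corresponding $\mathcal L_s$ has mean one, and

$$E_0\bar{\mathcal L}^2\le(1+o(1))\big(1+\sqrt{\log n}/H\big)\to1 .$$

Thus the total variation distance between the sample's law under this mixture of alternatives and its law under $\mathbb P_0$ tends to zero. This proves (ii).

(iii) Use the single prior above, with $L_n$ replaced by $1$ and $c_1$ tending to zero sufficiently slowly. Then $\prod\cosh\eta_j\to1$, so $E_0\mathcal L_s^2\to1$. ∎

*Proof of Theorem 3:* The argument is a dependent-data version of that of Bahadur and Savage [2]. We may assume that $\|g_n\|_1>0$, since otherwise the stated DGP satisfies the null. Put $\pi:=\|g_n\|_1^{q/(q-1)}$.

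Let $r_t\in\{0,1\}$ be a stationary Markov chain with $\mathbb P[r_t=1]=\pi$. At each date, it is redrawn from its stationary law with probability $\pi^{1/b}$ and is otherwise unchanged. Given this chain, draw the observations independently:

- If $r_t=0$, use the distribution in the theorem.
- If $r_t=1$, draw $X_t$ from the density $|g_n|/\|g_n\|_1$, and set $U_t(\theta_0):=-(1-\pi)\pi^{-1/q}\operatorname{sign}g_n(X_t)$.

For every measurable $D$,

$$E[U_t(\theta_0)1\{X_t\in D\}]=(1-\pi)\int_Dg_n-(1-\pi)\int_Dg_n=0,$$

so $\mathcal H_0$ holds. Further, $E|U_t(\theta)|^q\le C$ and $\beta_\tau\le2\pi(1-\pi^{1/b})^\tau\le C\tau^{-b}$, so A1 holds.

The probability that $r_t=1$ for some $t\le n$ is at most $\pi+n\pi^{1+1/b}=\pi+n\|g_n\|_1^{1/\kappa}$, which tends to zero. The total variation distance between the sample laws under this null DGP and under the stated alternative therefore tends to zero. ∎
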